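# The Price of a Lightweight Head: How Far Transition Matching Can Beat Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

With $N$ backbone evaluations and $S$ cheap inner steps, Transition Matching (TM) reaches KL error $O(1/N^2S^2)$ on isotropic Gaussians, against $O(1/N^2)$ for Flow Matching (FM). The standard lightweight head, however, samples each token independently. We determine how much of the advantage survives this restriction. First, for every well-conditioned Gaussian with short-range interactions, the best error over all time grids is $\Theta(\mathrm{TC}/N^2+d/N^2S^2)$, where $\mathrm{TC}$ is the total correlation between tokens. On any Gaussian, the rate $1/N^2S^2$ holds if and only if the tokens are independent. Second, inner steps can do harm. On Gaussians of condition number $\kappa$, TM needs $\Theta(\log^2\kappa)$ backbone evaluations in the worst case, and on the hard instance FM needs only a constant number. Third, for isotropic Gaussian mixtures we compute the exact large-separation asymptotics of both errors. Even with two unit-variance modes, TM can be worse than FM for every $N,S\ge2$. All results assume perfectly trained networks.

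## 1 INTRODUCTION

Flow Matching (Lipman et al., 2023) generates a sample by following a learned velocity field for $N$ Euler steps. Each step evaluates a large backbone network. Transition Matching (Shaul et al., 2025) replaces the mean velocity by a random one, which a small head draws in $S$ inner steps.

Kim et al. (2025) explained why this can help. On an isotropic Gaussian, FM loses variance and TM restores most of it. The KL divergence then improves from $O(1/N^2)$ to $O(1/N^2S^2)$, so cheap inner steps can replace expensive outer ones. They also argue that TM keeps an advantage on well-separated mixtures.

Their analysis lets the head sample all coordinates jointly. The head of Shaul et al. is an MLP applied to each token separately, and the experiments of Kim et al. follow that design. Shaul et al. note that independent sampling limits the transition kernel. An isotropic Gaussian cannot reveal this limit, because its tokens are already independent.

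We show what the limit costs in the law of the final sample. A bound on one transition is not enough for this purpose. The head adds too little noise in some directions and too much in others, and a time grid tuned to the target might cancel these errors. Our contributions are as follows.

- **Unimodal Gaussian: the exact rate.** For each well-conditioned target with short-range interactions, we prove matching upper and lower bounds over all grids. At equal error, TM saves a factor $\Theta(\min\{S,\sqrt{d/\mathrm{TC}}\})$ in backbone evaluations (§3; Thm. 1).
- **Unimodal Gaussian: when TM is worse.** On strongly correlated tokens, TM needs order $\log^2\kappa$ outer steps where FM needs $O(1)$. No Gaussian requires a higher order (§3; Thm. 2).
- **Gaussian mixtures: separation does not restore the advantage.** We find the coefficient of the squared separation in both errors. A joint head improves on FM by a factor of order $S^2$. A token-wise head can be worse than FM, by an unbounded factor when the inner ODE is solved exactly (§4–5; Thm. 3).

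Related work is discussed in §C.

## 2 OVERVIEW OF MODELING FRAMEWORKS

Let $X_0\sim\mathcal N(0,I_d)$ and $X_1\sim p_1$ be independent. Set $X_t=(1-t)X_0+tX_1$ and $V=X_1-X_0$. A *grid* is a deterministic sequence $0=t_0<\dots<t_N=1$, with steps $h_n=t_{n+1}-t_n$. Grids may depend on $p_1$.

### 2.1 Flow Matching (FM)

Perfectly trained FM starts from $\widetilde X_0\sim\mathcal N(0,I_d)$ and iterates
$$\widetilde X_{t_{n+1}}=\widetilde X_{t_n}+h_n\,\mathbb E[V\mid X_{t_n}=\widetilde X_{t_n}].$$
Translating the target by $b$ translates the iterate at time $t$ by $tb$.

### 2.2 Transition Matching (TM)

Partition the coordinates into *tokens*, and write $V^i$ for the $i$th token of $V$. A token-wise head predicts the inner velocity of token $i$ from the backbone features and the inner state $V_s^i=(1-s)V_0^i+sV^i$, where $V_0$ is fresh standard Gaussian noise.

We let the features retain all of $X_t$. The training loss is a sum over tokens, so its minimizer is $\mathbb E[V^i-V_0^i\mid V_s^i,X_t]$. This is the FM velocity for the target $p(V^i\mid X_t)$. Perfectly trained TM therefore iterates
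$$\widetilde X_{t_{n+1}}=\widetilde X_{t_n}+h_n\widetilde V_n,$$
where the tokens $\widetilde V_n^i$ come from independent $S$-step FM runs on the targets $p(V^i\mid X_{t_n}=\widetilde X_{t_n})$.

Each outer step may have its own inner grid, shared by the tokens. We write $S=\infty$ when the inner ODE is solved exactly. The divergence $\mathrm{KL}(\mathrm{Law}(\widetilde X_1)\,\|\,p_1)$ is denoted by $\mathrm{KL}^{\rm FM}$ or $\mathrm{KL}^{\rm TM}$.

**Connection to FM.** One inner step returns the conditional mean, so TM with $S=1$ is FM. The partition into a single token gives the joint head of Kim et al.

**Scaling Behavior.** We use their cost model. FM costs $NC_B$ and TM costs $N(C_B+SC_H)$, where $C_B\ge C_H$ are the costs of one backbone and one head evaluation.

## 3 UNIMODAL GAUSSIAN TARGET

Let $p_1=\mathcal N(\mu,\Sigma)$, with token marginals $p_1^i$. The total correlation between tokens is
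$$\mathrm{TC}=\mathrm{KL}\Big(p_1\,\Big\|\,\prod\nolimits_i p_1^i\Big).$$
We consider two conditions, with parameters $L\ge2$ and $\alpha\in(0,1)$:
$$L^{-1}I\preceq\Sigma\preceq LI,\tag{1}$$
$$\max_a\sum_b|(\Sigma^{-1})_{ab}|^\alpha\le L.\tag{2}$$
Condition (2) says that interactions have short range. Among well-conditioned targets, it covers graphical models of bounded degree. It also covers lattice fields whose interactions decay as a power of distance exceeding the lattice dimension.

**Theorem 1.** *Assume (1). For every partition into tokens and every $S\in\{1,2,\dots,\infty\}$, the following hold.*

*(a) For $N\ge2$, uniform grids give*
$$\mathrm{KL}^{\rm TM}\le C\Big(\frac{\mathrm{TC}}{N^2}+\frac d{N^2S^2}\Big).$$

*(b) All outer and inner grids give*
$$\mathrm{KL}^{\rm TM}\ge c\Big(\frac{\mathrm{TC}^2}{dN^2}+\frac d{N^2S^2}\Big).$$

*(c) If (2) also holds, all outer and inner grids give*
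$$\mathrm{KL}^{\rm TM}\ge c'\Big(\frac{\mathrm{TC}}{N^2}+\frac d{N^2S^2}\Big).$$

*The constants $c,C>0$ depend only on $L$, and $c'>0$ depends only on $L$ and $\alpha$.*

The proof is in §A.1–A.2. We pair the covariance error with $\Sigma$. Every outer step contributes to this pairing with the same sign, which gives (b). This test spreads over all $d$ coordinates, so it is not sharp when $\mathrm{TC}\ll d$. For (c), we localize it near the strong interactions between tokens and use a second test for the weak ones.

**Convergence Rate of KL Divergence.** Every nondegenerate Gaussian satisfies (1) for some $L$. The rate $O(1/N^2S^2)$ therefore holds exactly when the tokens are independent, and in that case no grids improve it. Otherwise the best error has order $1/N^2$, however large $S$ is.

Since $\mathrm{TC}=O(d)$ under (1), the case $S=1$ shows that the best FM error is $\Theta(d/N^2)$. This settles the comparison at equal cost.

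**Corollary 1.** *Assume (1) and (2), and fix a budget $\mathcal C\ge6C_B$. The smallest errors attainable within the budget satisfy*
$$\frac{\inf\mathrm{KL}^{\rm TM}}{\inf\mathrm{KL}^{\rm FM}}=\Theta\Big(\frac{\mathrm{TC}}d+\frac{C_H^2}{C_B^2}\Big).$$

*Proof.* The budget forces $N\le\mathcal C/C_B$ and $NS\le\mathcal C/C_H$. By Thm. 1(c), the TM error is $\Omega((\mathrm{TC}\,C_B^2+dC_H^2)/\mathcal C^2)$. The choice $S=\lceil C_B/C_H\rceil$, $N=\lfloor\mathcal C/(3C_B)\rfloor$ attains this order. The best FM error is $\Theta(dC_B^2/\mathcal C^2)$. ∎

**Effect of Strong Correlation.** Under (1), TM is at worst a constant factor behind FM. Without a bound on the condition number, this fails.

**Theorem 2.** *Let $\kappa\ge4$, let $d$ be even, and let each token be one coordinate. Let $p_1$ consist of $d/2$ independent Gaussian pairs with unit variances and correlation $(\kappa-1)/(\kappa+1)$, so that its condition number is $\kappa$. There are absolute constants $c,C>0$ such that:*

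*(a) For every $N\ge4$, some grid gives $\mathrm{KL}^{\rm FM}\le Cd/N^2$.*

*(b) For every outer grid and every $S\in\{2,\dots,\infty\}$, with uniform inner grids,*
$$\mathrm{KL}^{\rm TM}\ge d\Big(c\sqrt N\,\big((\kappa/2)^{1/(2N)}-1\big)-1\Big).$$

*(c) Conversely, take any Gaussian of condition number at most $\kappa$, any tokens, and $0<\eta\le\frac12$. If $N\ge16\eta^{-1}\log^2\kappa$, some outer grid gives $\mathrm{KL}^{\rm TM}\le\eta^2d$ for all inner grids. For FM, $N\ge2\pi\eta^{-1}\log\kappa$ suffices.*

The proof is in §A.3. By (b), even one nat of error per coordinate requires $N=\Omega(\log^2\kappa)$, and (c) matches this order. For fixed $N$, the TM error grows as a power of $\kappa$, while the FM error stays bounded.

The cause is misplaced noise. Within a pair, the sum is uncertain and the difference is almost fixed. The head adds equal noise to both, and the outer steps must be short to keep this noise from swamping the difference.

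## 4 MIXTURE OF GAUSSIANS TARGET

Fix distinct points $\mu_1,\dots,\mu_K$, positive weights $\pi_k$ summing to one, and $\sigma>0$. We let the separation $D$ grow in
$$p_1=\sum_k\pi_k\,\mathcal N(D\mu_k,\sigma^2I_d).$$
All grids in this section are uniform, as in Kim et al. Write $\mathcal M=\{\mu_1,\dots,\mu_K\}$ and $\bar\mu=\sum_k\pi_k\mu_k$. For $N\ge2$, set $t_n=n/N$ and
$$\rho_N=t_1\prod_{n=1}^{N-1}\frac{(1-t_n)(1-t_{n+1})+t_nt_{n+1}\sigma^2}{(1-t_n)^2+t_n^2\sigma^2},\qquad\rho_\infty=0.$$
Identity (3) of §A.1 gives $0<\rho_N\le\sigma/\sqrt{\sigma^2+(N-1)^2}$ and $N\rho_N\to\sigma$.

Define a random vector $\zeta$ with independent tokens as follows.

- If $S=\infty$, then $\zeta^i$ has law $\sum_k\pi_k\delta_{\mu_k^i}$.
- If $S<\infty$, then $\zeta^i$ is the point of $\{\mu_k^i\}_k$ nearest to $\bar\mu^i$. Ties go to the point with the largest inner product with an independent standard Gaussian vector.

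Finally, put $\xi_S=\rho_S\bar\mu+(1-\rho_S)\zeta$.

**Theorem 3.** *For all $N\ge2$ and $S\in\{2,\dots,\infty\}$,*
$$\lim_{D\to\infty}\frac{\mathrm{KL}^{\rm FM}}{D^2}=\frac{\rho_N^2}{2\sigma^2}\operatorname{dist}(\bar\mu,\mathcal M)^2,\qquad
\lim_{D\to\infty}\frac{\mathrm{KL}^{\rm TM}}{D^2}=\frac{\rho_N^2}{2\sigma^2}\,\mathbb E\operatorname{dist}(\xi_S,\mathcal M)^2.$$

The proof is in §A.4. After the first outer step, one component dominates and the dynamics are unimodal, as Kim et al. describe. But unimodal dynamics do not forget their starting point. A fraction $\rho_N$ of the initial offset reaches the output, and this offset can have order $D$.

The comparison is thus decided by the first step. FM aims at the mixture mean. TM aims at $\xi_S$, whose tokens may come from different modes.

**KL Divergence Comparison.** Take a joint head and suppose $\bar\mu\notin\mathcal M$. Then Thm. 3 gives $\mathrm{KL}^{\rm TM}/\mathrm{KL}^{\rm FM}\to\rho_S^2$, which is about $\sigma^2/S^2$. This quantifies the ordering predicted by Kim et al., although both errors diverge for finite $S$. With a token-wise head, the ordering can reverse, as §5.2 shows.

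## 5 WORKED EXAMPLES

### 5.1 Image Patches

Let $\Sigma^{-1}$ be the identity plus the graph Laplacian of the $n\times n$ torus, with $n\ge3$ and $d=n^2$. Take the tokens to be $b\times b$ patches, where $b$ is a proper divisor of $n$. Conditions (1) and (2) hold with $L=9$ and $\alpha=\frac12$.

Exactly $2d/b$ edges join different patches, so Lem. 4 gives $\mathrm{TC}=\Theta(d/b)$. By Thm. 1, for $N\ge2$,
$$\inf_{\rm grids}\mathrm{KL}^{\rm TM}=\Theta\Big(\frac d{N^2}\Big(\frac1b+\frac1{S^2}\Big)\Big),$$
with absolute constants. Inner steps beyond $\sqrt b$ gain only a constant factor. The largest saving in backbone evaluations is of order the fourth root of the token dimension.

### 5.2 Separated Modes

Let $p_1=\frac12\mathcal N(D\mathbf 1,I_d)+\frac12\mathcal N(-D\mathbf 1,I_d)$, with one coordinate per token. Then $\zeta$ consists of independent uniform signs. With $\beta=1-\rho_S$, Thm. 3 gives
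$$\lim_{D\to\infty}\frac{\mathrm{KL}^{\rm TM}}{\mathrm{KL}^{\rm FM}}=1+\beta^2-\frac{2\beta}d\,\mathbb E\Big|\sum_i\zeta^i\Big|\ \ge\ 1+\beta\Big(\beta-\frac2{\sqrt d}\Big).$$
Here $\rho_2=\frac12$ and $\rho_S\le1/\sqrt5$ for $S\ge3$, so $\beta\ge\frac12$. For $d>16$ and **every** $N,S\ge2$, TM is therefore strictly worse than FM once the modes are far enough apart. The limiting ratio tends to $2$ as $d,S\to\infty$.

The gap can also be unbounded. Take three equally weighted means $-\mathbf 1,0,\mathbf 1$, with $d\ge2$ and $S=\infty$. Then $\bar\mu\in\mathcal M$, while $\xi_\infty\notin\mathcal M$ with positive probability. Hence $\mathrm{KL}^{\rm FM}=o(D^2)$ and $\mathrm{KL}^{\rm TM}=\Theta(D^2)$.

## 6 CONCLUSION

Inner steps of a token-wise head remove the error within tokens but leave the error between them. On well-conditioned Gaussians with short-range interactions, what remains has order $\mathrm{TC}/N^2$. On strongly correlated Gaussians and on separated mixtures, inner steps can make the sampler worse than FM.

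These bounds concern the Euler samplers of §2, and their constants are not optimized. Thm. 2(b) needs some restriction on inner grids, since a nearly degenerate inner grid imitates FM. Thm. 3 does not cover grids that adapt to $D$. We do not know whether Thm. 1(c) holds without (2).

# APPENDIX

## A PROOFS OF MAIN RESULTS

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, with norm $\|\cdot\|_F$, and $\|\cdot\|$ for the operator norm. The map $\mathrm{Blk}$ keeps the diagonal token blocks of a matrix, and $\mathrm{Off}\,A=A-\mathrm{Blk}\,A$. Lem. 3–5 are elementary and are proved in §B.

### A.1 Covariance of the Gaussian Samplers

Fix a grid. For $\lambda>0$ define
$$B_n=(1-t_n)^2+t_n^2\lambda,\quad\tau_n=\frac\lambda{B_n},\quad a_n=\frac{(1-t_n)(1-t_{n+1})+t_nt_{n+1}\lambda}{B_n},\quad m_n=\prod_{j=n+1}^{N-1}a_j.$$
Let $\varphi_n$ be the polar angle of $y_n=(1-t_n,\,t_n\sqrt\lambda)$. The increments $\theta_n=\varphi_{n+1}-\varphi_n$ sum to $\pi/2$. Put $r(\lambda)=\prod_n\cos^2\theta_n$.

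Taking the inner and cross products of $y_n$ and $y_{n+1}$ gives $a_n^2B_n=B_{n+1}\cos^2\theta_n$ and $h_n^2\tau_n=B_{n+1}\sin^2\theta_n$. Consequently,
$$B_{n+1}=a_n^2B_n+h_n^2\tau_n,\qquad m_n^2=\frac\lambda{B_{n+1}}\prod_{j>n}\cos^2\theta_j,\qquad\lambda(1-r)=\sum_nh_n^2m_n^2\tau_n.\tag{3}$$

**Lemma 1 (Estimates uniform in the grid).**

*(i) The function $m_n$ is positive and nondecreasing in $\lambda$, and $|(\log m_n)^{(k)}(\lambda)|\le(k-1)!/\lambda^k$ for $k\ge1$.*

*(ii) We have $1-r(\lambda)\ge1/N$.*

*(iii) On a uniform grid with $N\ge2$, $r(\lambda)\ge x/(1+x)^2$ for some $x\in[\lambda/4,\lambda]$.*

*(iv) The sum $H=\sum_nh_n^2(1-t_n)^2m_n(1)^2$ is at least $1/(128N)$.*

*Proof.* (i) For $j\ge1$ put $u_j=(1-t_j)/t_j$. Then $a_j$ is a positive constant times $(\lambda+u_ju_{j+1})/(\lambda+u_j^2)$. Hence
$$(\log m_n)'(\lambda)=\sum_{j>n}\int_{u_ju_{j+1}}^{u_j^2}\frac{dv}{(\lambda+v)^2}.$$
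The intervals have disjoint interiors, because $u_j$ decreases. Differentiate and compare with the integral over $[0,\infty)$.

(ii) For $N=1$ we have $r=0$. For $N\ge2$, concavity of $\log\cos$ gives
$$r\le\Big(1+\tan^2\frac\pi{2N}\Big)^{-N}\le\frac1{1+2/N}\le1-\frac1N.$$

(iii) Some $t_n$ lies in $[\frac13,\frac12]$. Lem. 5 gives $r\ge\cos^2\varphi_n\sin^2\varphi_n$. Take $x=\tan^2\varphi_n$.

(iv) Set $\lambda=1$, and let $k$ be the last index with $\varphi_k\le\pi/4$. The $n$th term of $H$ equals
$$(1-t_n)^2B_n\sin^2\theta_n\prod_{j>n}\cos^2\theta_j,$$
and $(1-t_n)^2B_n\ge\frac18$ for $n\le k$. If $\theta_k\ge\pi/8$, Lem. 5 shows that the $k$th term is at least $\frac1{16}\sin^2\frac\pi8>\frac1{128}$.

Otherwise $\varphi_{k+1}\in(\pi/4,3\pi/8)$, and Lem. 5 gives $r(1)\ge\frac18$. Subadditivity of the sine and Cauchy–Schwarz give $\sum_{n\le k}\sin^2\theta_n\ge1/(2N)$. Multiplying these bounds proves the claim. ∎

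Both samplers commute with translations, so we take $\mu=0$. Gaussian conditioning gives
$$x+h_n\mathbb E[V\mid X_{t_n}=x]=a_n(\Sigma)x,\qquad T_n:=\operatorname{Cov}(V\mid X_{t_n})=\tau_n(\Sigma).$$
Thus FM returns a Gaussian with the correct mean and covariance $\Sigma\,r(\Sigma)$.

Apply this fact to each inner run. Let $r_n$ be the function $r$ of the $n$th inner grid, with $r_n=1$ if $S=\infty$. The TM step multiplies the state by $a_n(\Sigma)$ and adds independent centered Gaussian noise of covariance $h_n^2Q_n$, where
$$Q_n=(\mathrm{Blk}\,T_n)\,r_n(\mathrm{Blk}\,T_n).$$
Let $\widehat\Sigma$ be the output covariance, and put $M_n=m_n(\Sigma)$. Subtracting the covariance recursion from the first identity in (3) yields
$$\Delta:=\Sigma-\widehat\Sigma=\underbrace{\sum_nh_n^2M_n(\mathrm{Off}\,T_n)M_n}_{\Delta_0}+\underbrace{\sum_nh_n^2M_n(\mathrm{Blk}\,T_n-Q_n)M_n}_{\Delta_1}.\tag{4}$$

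### A.2 Proof of Thm. 1: Well-Conditioned Gaussian Target

Constants $c,C$, and those implicit in $\asymp$, depend only on $L$ unless stated otherwise. Put
$$\Lambda=\Sigma^{-1},\qquad W=\mathrm{Off}\,\Lambda,\qquad w=\|W\|_F.$$
By Lem. 4, $\mathrm{TC}\asymp w^2$. The spectra of $T_n$ and $\mathrm{Blk}\,T_n$ lie in $[1/L,2L]$. On this interval, Lem. 1(i) gives $m_n(\lambda)\asymp m_n(1)$ for every grid.

**Error within tokens.** Let $e_n=1-r_n(1)$. The last identity in (3), applied to the inner grid, gives $v(1-r_n(v))\asymp e_n$ for $v\in[1/L,2L]$. Therefore
$$c\Gamma I\preceq\Delta_1\preceq C\Gamma I,\qquad\Gamma:=\sum_nh_n^2m_n(1)^2e_n.\tag{5}$$
Since $\tau_n(1)\in[1,2]$, (3) and Lem. 1(ii) give
$$\frac1{2N}\le\sum_nh_n^2m_n(1)^2\le1,\qquad\Gamma\ge\frac1{2NS}.$$
In particular, (4) gives $\widehat\Sigma\preceq CI$. By Lem. 3,
$$\mathrm{KL}^{\rm TM}\ge c\|\Delta\|_F^2.\tag{6}$$

**Error between tokens.** On $[1/L,L]$ we have $\tau_n'=(1-t_n)^2/B_n^2\asymp(1-t_n)^2$. Since $m_n$ is nondecreasing, we also have $(\lambda m_n^2)'\ge c\,m_n(1)^2$. Lem. 4 now gives
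$$\|\Delta_0\|_F\le CHw,\qquad\langle\Sigma,\Delta_0\rangle=\sum_nh_n^2\langle\Sigma M_n^2,\mathrm{Off}\,T_n\rangle\ge cHw^2.\tag{7}$$

**Part (a).** By (3), $m_n(1)^2\le2$. Uniform grids therefore have $H\le2/N$, $e_n\le4/S$ and $\Gamma\le8/(NS)$. By (5) and (7),
$$\|\Delta\|_F\le C\Big(\frac wN+\frac{\sqrt d}{NS}\Big).$$
Lem. 1(iii) gives $\widehat\Sigma\succeq\Sigma\,r(\Sigma)\succeq cI$. Apply Lem. 3.

**Part (b).** By (5) and (7),
$$L\sqrt d\,\|\Delta\|_F\ge\langle\Sigma,\Delta\rangle\ge c(Hw^2+\Gamma d).\tag{8}$$
Insert the lower bounds on $H$ and $\Gamma$, and use (6).

**Part (c).** By (5) and (8), $\|\Delta_1\|_F\le C\Gamma\sqrt d\le C\|\Delta\|_F$. Hence $\|\Delta_0\|_F\le C\|\Delta\|_F$. In view of (b), (6) and Lem. 1(iv), the next lemma completes the proof.

**Lemma 2 (No cancellation across steps).** *Under (1) and (2), $\|\Delta_0\|_F\ge c'Hw$, where $c'>0$ depends only on $L$ and $\alpha$.*

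*Proof.* We may assume $w>0$.

*Step 1: isolating the linear term.* Let $U$ be the random sign matrix of §B. Put $W_U=\Lambda-U\Lambda U=W-UWU$, so that $\mathbb EW_U=W$ and $\|W_U\|_F\le2w$.

We have $T_n^{-1}=(1-t_n)^2\Lambda+t_n^2I$. Apply the resolvent identity twice to $UT_nU-T_n$, and average over $U$. This gives
$$-\mathrm{Off}\,T_n=(1-t_n)^2\,T_n(W+Z_n)T_n,\qquad Z_n=(1-t_n)^2\,\mathbb E[W_U(UT_nU)W_U].$$

Write $F_n=M_nT_n/m_n(1)=f_n(\Lambda)$, where $f_n(x)=m_n(1/x)\tau_n(1/x)/m_n(1)$. By Lem. 1(i), on $[1/L,L]$ we have $f_n\asymp1$ and $|f_n'|,|f_n''|\le C$. Define
$$\omega_n=\frac{h_n^2(1-t_n)^2m_n(1)^2}H,\qquad\mathcal LA=\sum_n\omega_nF_nAF_n,\qquad\ell(x,y)=\sum_n\omega_nf_n(x)f_n(y).$$
The weights $\omega_n$ sum to one. In an eigenbasis of $\Lambda$, the map $\mathcal L$ multiplies entries by values of $\ell\asymp1$. It is therefore self-adjoint and invertible, with $\|\mathcal LA\|_F\asymp\|A\|_F$. We obtain
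$$\Delta_0=-H\,\mathcal L\Xi,\qquad\Xi=W+R,\qquad R=\sum_n\omega_n\mathcal L^{-1}(F_nZ_nF_n).$$
It suffices to bound $\varepsilon:=\|\Xi\|_F/w$ from below.

*Step 2: bounding the remainder.* Let $P_j$ be the Chebyshev polynomials rescaled to $[1/L,L]$, so that $\|P_j(\Lambda)\|\le1$. Expand
$$\frac{f_n(x)f_n(y)}{\ell(x,y)}=\sum_{j,l\ge0}c_{njl}P_j(x)P_l(y).$$
The derivatives of the left side, up to order two in each variable, are bounded by $C$. Use the cosine substitution and integrate by parts twice in each variable whose index is nonzero. This gives $|c_{njl}|\le C(1+j)^{-2}(1+l)^{-2}$. Hence
$$R=\sum_{n,j,l}\omega_nc_{njl}\,P_j(\Lambda)Z_nP_l(\Lambda).$$
Since $\|(UT_nU)W_UP_l(\Lambda)\|_F\le Cw$, Cauchy–Schwarz gives, for every matrix $Y$,
$$|\langle Y,R\rangle|\le Cw\sum_j\frac{\max_U\|Y^\top P_j(\Lambda)W_U\|_F}{(1+j)^2}\le C\|Y\|\,w^2.\tag{9}$$

*Step 3: weak interactions.* Fix $\delta\in(0,1)$. Split $\Lambda=\Lambda^{<}+\Lambda^{\ge}$ and $W=W^{<}+W^{\ge}$ according to whether an entry has absolute value below $\delta$.

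By (2), the absolute row sums of $\Lambda^<$ and $W^<$ are at most $L\delta^{1-\alpha}$. Both matrices are symmetric, so their operator norms obey the same bound. Now $\|W^<\|_F^2=\langle W^<,\Xi\rangle-\langle W^<,R\rangle$, and (9) gives
$$\|W^<\|_F^2\le(\varepsilon+C\delta^{1-\alpha})\,w^2.\tag{10}$$

*Step 4: strong interactions.* The graph of nonzero entries of $\Lambda^\ge$ has degree at most $L\delta^{-\alpha}$. At most $w^2/\delta^2$ coordinates index nonzero rows of $W^\ge$. Fix an integer $q\ge1$. Let $\chi$ project onto all coordinates within graph distance $q$ of these. Then
$$\|\chi\|_F\le(1+L\delta^{-\alpha})^{q/2}\,w/\delta.\tag{11}$$

For $j\le q$, the definition of $\chi$ gives
$$(I-\chi)\,P_j(\Lambda^\ge)\,(W^\ge-UW^\ge U)=0.$$
Also $\|P_j(\Lambda)-P_j(\Lambda^\ge)\|\le C_q\delta^{1-\alpha}$, where $C_q$ depends only on $q$ and $L$. Together with (10), these facts imply
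$$\|(I-\chi)P_j(\Lambda)W_U\|_F\le2w\Big(\sqrt{\varepsilon+C\delta^{1-\alpha}}+C_q\delta^{1-\alpha}\Big)\qquad(j\le q).\tag{12}$$
For $j>q$, the left side is at most $2w$.

*Step 5: localizing the test.* By (7), $cw^2\le|\langle\mathcal L\Sigma,\Xi\rangle|$. Put $G=\mathrm{Blk}(\mathcal L\Sigma)$, so that $\|G\|\le C$, and split
$$\mathcal L\Sigma=\mathrm{Off}(\mathcal L\Sigma)+\chi G+(I-\chi)G.$$

- The matrix $\mathcal L\Sigma$ is the $C$-Lipschitz function $\ell(x,x)/x$ of $\Lambda$. By Lem. 4, the first term has Frobenius norm at most $Cw$.
- The second term has Frobenius norm at most $C\|\chi\|_F$, which (11) controls.
- The third term is block diagonal, hence orthogonal to $W$. Its pairing with $\Xi$ equals its pairing with $R$, which (9) and (12) control.

Dividing by $w^2$, we obtain
$$c\le\varepsilon+\frac{\varepsilon\,(1+L\delta^{-\alpha})^{q/2}}\delta+\sqrt\varepsilon+\delta^{(1-\alpha)/2}+C_q\delta^{1-\alpha}+\frac1q.$$
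Choose $q$ so that $1/q\le c/4$. Then choose $\delta$ so that $\delta^{(1-\alpha)/2}+C_q\delta^{1-\alpha}\le c/4$. The first three terms must now sum to at least $c/2$. This bounds $\varepsilon$ below in terms of $L$ and $\alpha$ alone. ∎

### A.3 Proof of Thm. 2: Strongly Correlated Gaussian Target

In (a) and (b), $\Sigma$ has eigenvalues $\epsilon=2/(\kappa+1)$ and $2-\epsilon$, each with multiplicity $d/2$.

**Part (a).** Let $k=\lfloor N/2\rfloor$. For each eigenvalue, take the $k$-step grid with equal angles $\theta_n$. Merge the two grids, and add arbitrary points to reach $N$ steps. By Lem. 5, refinement does not decrease $r$. Both eigenvalues therefore satisfy
$$1\ge r\ge\cos^{2k}\frac\pi{2k}\ge\max\Big\{\frac14,\ 1-\frac{\pi^2}{4k}\Big\}.$$
Apply Lem. 3.

**Part (b).** Here $\mathrm{Blk}\,T_n=v_nI$, with $v_n=\frac12(\tau_n(\epsilon)+\tau_n(2-\epsilon))$. Since $\tau_n(\lambda)\le1+\lambda$ and $\tau_n(2-\epsilon)\ge1$, we have $v_n\in[\frac12,2]$. Lem. 1(iii) gives $r_n(v_n)\ge\frac8{81}$, so $Q_n\succeq\frac4{81}I$.

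Each $Q_n$ is a multiple of $I$. The output covariance therefore acts on the $\epsilon$-eigenspace as a scalar, which we call $\varrho\epsilon$. Evaluate the scalar quantities of §A.1 at $\lambda=\epsilon$, and set
$$z_n=1-t_n+t_n\sqrt\epsilon,\qquad x_n=\frac{z_n}{z_{n+1}}-1,\qquad A=\sum_nx_n^2.$$
We have $\prod_n(1+x_n)=\epsilon^{-1/2}\ge\sqrt{\kappa/2}$. Convexity of $(e^u-1)^2$ on $u\ge0$ gives
$$A\ge N\big((\kappa/2)^{1/(2N)}-1\big)^2.\tag{13}$$

Since $B_{n+1}\le z_{n+1}^2$ and $h_n\ge z_n-z_{n+1}$, identity (3) gives
$$\varrho\ge\frac4{81}\sum_n\frac{h_n^2m_n^2}\epsilon\ge\frac4{81}\sum_nx_n^2\prod_{j>n}\cos^2\theta_j.$$
Let $k$ be the last index with $\varphi_k\le\pi/4$. By Lem. 5,
$$81\varrho\ge\sum_{n\ge k}x_n^2+\cos^2\theta_k\sum_{n<k}x_n^2.\tag{14}$$
Thus only step $k$ can erase most of the earlier noise. We consider two cases.

*Case $t_k<\frac12$.* Then $\sum_{n<k}x_n\le1/z_k-1\le1$. By (14), $1+81\varrho\ge\max\{A,1\}\ge\sqrt A$.

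*Case $t_k\ge\frac12$.* Since $\varphi_{k+1}>\pi/4$, we have $|y_{k+1}|\le t_{k+1}\sqrt{2\epsilon}$ and $z_{k+1}\le2\sqrt\epsilon$. Also $|y_k|\le z_k$. Hence
$$\cos\theta_k\ge\frac{t_kt_{k+1}\epsilon}{|y_k||y_{k+1}|}\ge\frac{\sqrt\epsilon}{2\sqrt2\,z_k}\ge\frac1{4\sqrt2\,(1+x_k)}.$$
By (14), $x_k^2\le81\varrho$, so $\cos^2\theta_k\ge1/(64(1+81\varrho))$. Substituting this back into (14) gives $(1+81\varrho)^2\ge A/64$.

In both cases, $1+81\varrho\ge\sqrt A/8$. By Lem. 3 and $\log\varrho\le\varrho/2$,
$$\mathrm{KL}^{\rm TM}\ge\frac d4\Big(\frac\varrho2-1\Big)\ge d\Big(\frac{\sqrt A}{5184}-1\Big).$$
Now apply (13).

**Part (c).** Let $\lambda$ be the largest eigenvalue of $\Sigma$. Put
$$u(t)=1-t+t\sqrt\lambda,\qquad z(t)=1-t+t\sqrt{\lambda/\kappa}.$$
The ratio $u/z$ increases from $1$ to $\sqrt\kappa$. Choose the grid on which it grows by the factor $1+g=\kappa^{1/(2N)}$ at each step. Direct calculation gives
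$$g=\frac{h_n\sqrt\lambda\,(1-\kappa^{-1/2})}{u(t_n)\,z(t_{n+1})}.$$
Use $B_n(\lambda)\ge u(t_n)^2/2$, $B_{n+1}(\lambda/\kappa)\ge z(t_{n+1})^2/2$ and $\kappa\ge4$. Then
$$b_n^2:=\frac{h_n^2\,\tau_n(\lambda)}{B_{n+1}(\lambda/\kappa)}\le16g^2.$$

Both $T_n$ and $Q_n$ lie between $0$ and $\tau_n(\lambda)I$. By (3), $\|\Sigma^{-1}M_n^2\|\le1/B_{n+1}(\lambda/\kappa)$. Thus (4) gives
$$\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|\le\sum_nb_n^2\le16Ng^2.$$
For FM, every eigenvalue has $\sin\theta_n\le b_n\le4g$. Its relative variance error is therefore $1-r\le\sum_n\sin^2\theta_n\le2\pi g$.

For $N\ge\log\kappa$ we have $g\le(\log\kappa)/N$. The stated values of $N$ make the respective errors at most $\eta$. Lem. 3 then bounds the divergence by $\eta^2d$. ∎

### A.4 Proof of Thm. 3: Mixture of Gaussians Target

Evaluate the scalar quantities of §A.1 at $\lambda=\sigma^2$. Given $X_{t_n}=x$, the law of $V$ is a mixture of the Gaussians $\mathcal N(v_k(x),\tau_nI)$ with weights $\hat\pi_k(x)$, where
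$$x+h_nv_k(x)=a_nx+(t_{n+1}-a_nt_n)D\mu_k,\qquad\hat\pi_k(x)\propto\pi_k\exp\Big(-\frac{|x-t_nD\mu_k|^2}{2B_n}\Big).\tag{15}$$
Note that $t_{n+1}-a_nt_n=h_n(1-t_n)/B_n>0$. All limits below are taken as $D\to\infty$, and $o_P$ refers to convergence in probability.

**Step 1: the head under a dominant component.** Let $J$ be an index determined by the past, and suppose $\hat\pi_J(\widetilde X_{t_n})\to1$ in probability. We claim that the update direction is $v_J(\widetilde X_{t_n})+o_P(D)$. This is immediate for FM and for $S=\infty$.

For finite $S$, translate the inner target of token $i$ by $-v_J^i$. It becomes $\sum_k\hat\pi_k\mathcal N(D\nu_k,\tau_nI)$. Here $\nu_J=0$, and the $\nu_k$ lie in a fixed finite set.

The initial inner iterate is $o_P(D)$. Suppose the iterate $y$ at inner time $s$ is $o_P(D)$. The posterior odds of $k$ against $J$ are
$$\frac{\hat\pi_k}{\hat\pi_J}\exp\Big(-\frac{|y-sD\nu_k|^2-|y|^2}{2((1-s)^2+s^2\tau_n)}\Big).$$
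For $\nu_k\ne0$, they tend to zero in probability, both at $s=0$ and at $s>0$. The inner velocity and the next iterate are therefore $o_P(D)$. Induction over the $S$ steps proves the claim.

**Step 2: one component dominates after the first outer step.** Suppose that
$$\widetilde X_{t_1}=(1-t_1)\widetilde X_0+t_1D\,\xi^D,\tag{16}$$
with $\xi^D$ independent of $\widetilde X_0$. For $n\ge1$ put $Y_n=\widetilde X_{t_n}/(t_nD)$. Let $\mu_J$ be the point of $\mathcal M$ nearest to $Y_1$.

Given $\xi^D$, the difference between any two exponents in (15) at time $t_1$ is Gaussian. Its standard deviation is a positive constant times $D$. Its absolute value therefore tends to infinity in probability, whatever its mean. Hence $\hat\pi_J(\widetilde X_{t_1})\to1$ in probability.

Whenever $J$ dominates at time $t_n$, Step 1 and (15) give
$$Y_{n+1}-\mu_J=g_n(Y_n-\mu_J)+o_P(1),\qquad g_n=\frac{a_nt_n}{t_{n+1}}\in(0,1).$$
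For $k\ne J$, the function $y\mapsto|y-\mu_k|^2-|y-\mu_J|^2$ is affine. It is nonnegative at $Y_1$ and equals $|\mu_k-\mu_J|^2$ at $\mu_J$. If $J$ has dominated up to time $t_n$, its value at $Y_{n+1}$ is thus at least $(1-g_1)|\mu_k-\mu_J|^2-o_P(1)$. So $J$ also dominates at time $t_{n+1}$.

Since $\prod_{n=1}^{N-1}g_n=\rho_N$ and $Y_1=\xi^D+o_P(1)$, induction yields
$$\frac{\widetilde X_1}D=\mu_J+\rho_N(\xi^D-\mu_J)+o_P(1),\qquad\operatorname{dist}\Big(\frac{\widetilde X_1}D,\mathcal M\Big)=\rho_N\operatorname{dist}(\xi^D,\mathcal M)+o_P(1).\tag{17}$$

**Step 3: the first outer step.** For FM, (16) holds with $\xi^D=\bar\mu$, and $Y_1=\bar\mu+(N-1)\widetilde X_0/D$. Almost surely, for all large $D$, $\mu_J$ is a point nearest to $\bar\mu$. Ties are resolved by the largest inner product with $\widetilde X_0$.

For TM, the law of $V$ given $X_0=x$ is $p_1$ translated by $-x$. Hence (16) holds, and the tokens of $D\xi^D$ are independent outputs of $S$-step FM on the marginals $p_1^i$. Apply the FM case of (17) to each marginal, after merging equal means. This shows that $\xi^D\to\xi_S$ in distribution. For $S=\infty$, the same conclusion is immediate.

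**Step 4: passage to KL divergence.** Uniformly in $x$ and $D$,
$$-\log p_1(x)=\frac{D^2}{2\sigma^2}\operatorname{dist}(x/D,\mathcal M)^2+O(1).$$
Each update is linear in the current states, plus a term bounded by $CD$. So $\widetilde X_1/D$ has uniformly bounded fourth moments for $D\ge1$. By (17) and uniform integrability, $D^{-2}\,\mathbb E[-\log p_1(\widetilde X_1)]$ converges to the asserted limits.

It remains to show that the differential entropy of $\widetilde X_1$ is $o(D^2)$. The moment bound makes it at most $d\log D+O(1)$.

For a lower bound, differentiate (15). An FM step on a mixture with common isotropic variance has Jacobian $a_nI$ plus a nonnegative multiple of the posterior covariance of the means. On a grid with at least two steps, every $a_n$ is positive. Each step is then injective, with Jacobian determinant at least $a_n^d$. The FM output density is therefore bounded independently of the means and weights.

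For TM, condition on $\widetilde X_{t_{N-1}}$ and apply this bound to the final inner runs. If $S=\infty$, their densities are Gaussian mixtures with a fixed variance and are bounded directly. In every case the output density is bounded uniformly in $D$, so the entropy is bounded below. ∎

## B PRELIMINARIES: GAUSSIAN AND MATRIX FACTS

**Lemma 3 (Gaussian divergence).** *Let $x_a$ be the eigenvalues of $\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$, and let $\psi(x)=x-1-\log x$, with $\psi(0)=\infty$. Then*
$$\mathrm{KL}\big(\mathcal N(0,\widehat\Sigma)\,\|\,\mathcal N(0,\Sigma)\big)=\tfrac12\sum_a\psi(x_a),\qquad\frac{(x-1)^2}{2\max\{1,x\}}\le\psi(x)\le\frac{(x-1)^2}{2\min\{1,x\}}.$$

*Proof.* The identity is the standard Gaussian formula. The bounds follow from $\psi(x)=\int_1^x(u-1)u^{-1}\,du$. ∎

Let $U$ be the diagonal matrix that multiplies each token by an independent uniform sign. Then $\mathrm{Blk}\,A=\mathbb E[UAU]$.

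**Lemma 4 (Off-block parts of matrix functions).** *Let $\lambda_a$ be the eigenvalues of $\Sigma$. There are weights $\Pi_{ab}\ge0$ such that, for all real functions $f,g$,*
$$\langle f(\Sigma),\mathrm{Off}\,g(\Sigma)\rangle=\tfrac12\sum_{a,b}\Pi_{ab}\big(f(\lambda_a)-f(\lambda_b)\big)\big(g(\lambda_a)-g(\lambda_b)\big).$$
*Under (1), with $w=\|\mathrm{Off}\,\Sigma^{-1}\|_F$, it follows that:*

- *$\|\mathrm{Off}\,f(\Sigma)\|_F\le C\operatorname{Lip}(f)\,w$;*
- *$\langle f(\Sigma),\mathrm{Off}\,g(\Sigma)\rangle\ge c\,(\min f')(\min g')\,w^2$ for smooth increasing $f,g$ on $[1/L,L]$;*
- *$\mathrm{TC}\asymp w^2$.*

*Proof.* Let $v_a$ be orthonormal eigenvectors, and put $\Pi_{ab}=\mathbb E(v_a^\top Uv_b)^2$. This matrix is symmetric and doubly stochastic. The left side of the identity equals
$$\sum_af(\lambda_a)g(\lambda_a)-\sum_{a,b}\Pi_{ab}f(\lambda_a)g(\lambda_b),$$
which is the right side. For $f=g$, it also equals $\|\mathrm{Off}\,f(\Sigma)\|_F^2$.

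Comparing term by term with $f=g=1/\lambda$ gives the first two consequences. It also gives $\|\mathrm{Off}\,\Sigma\|_F\asymp w$. Finally, $\mathrm{TC}=\mathrm{KL}(\mathcal N(0,\Sigma)\|\mathcal N(0,\mathrm{Blk}\,\Sigma))$, and both covariances satisfy (1). Lem. 3 gives $\mathrm{TC}\asymp\|\mathrm{Off}\,\Sigma\|_F^2$. ∎

**Lemma 5 (Merging angles).** *If $\theta_j\ge0$ and $\sum_j\theta_j\le\pi/2$, then $\prod_j\cos\theta_j\ge\cos\sum_j\theta_j$.*

*Proof.* Iterate $\cos a\cos b\ge\cos(a+b)$. ∎

## C RELATED WORK

**Transition Matching.** Kim et al. (2025) is the closest work. Their scalar variance recursion is the starting point for (4), and their rate is the isotropic case of Thm. 1(a). The reduction to a dominant mixture component is also their idea. Thm. 3 adds the offset left by the first step, which supplies the $D^2$ term. Shaul et al. (2025) introduced the token-wise TM head and pointed out its independence restriction. Singer and Lipman (2025) compare MLP, convolutional and transformer heads experimentally.

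**Factorized Transitions.** Ou et al. (2024) learn optimal diagonal covariances for diffusion models. Akhtar et al. (2026) prove a faster path-KL rate under full covariance matching, and observe numerically that diagonal matching does not attain it. Total correlation is a known measure of factorization error, both in masked diffusion (Lavenant and Zanella, 2025) and in flow language models (Azangulov and Zhang, 2026). The latter work proves that factorized posterior sampling with a noisy bridge is no worse than DDPM in path KL. Path KL bounds the output error from above, so these results do not give output lower bounds. Our Thms. 2 and 3 show that the analogous ordering of output errors fails for TM and FM.

**Schedules and Techniques.** The equal-angle grid for a single variance corresponds to the Gaussian schedule of Sabour et al. (2024). Levy and Elad (2026) remove Gaussian discretization error by changing the interpolation path. Becker et al. (2026) obtain the minimax query complexity of oblivious score-span samplers, a class that does not contain token-wise noise. These methods fall outside our lower bounds. The use of polynomial approximation to localize matrix functions, as in Lem. 2, follows Demko et al. (1984).
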